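# Solving PQ-Representations in Equality Form: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Rothvoss (SODA'14) showed how to test in time $\langle P\rangle^{2^{O(N)}}\langle Q\rangle^{O(1)}$ whether a polyhedron $Q$ contains a sum of integer points of a polytope $P\subset\mathbb R^N$. For $P=\{x\ge 0\mid Ax=b\}$ with integral data and $Q$ of the same form, Jansen, Kahler and Zwanger (2024) removed $b$ from the base of this power. We give a short proof of their theorem with two tools:

- An exchange argument brings all summands close to their average, so that the sign constraints of large coordinates can be dropped.
- Summands are rounded one after another to arbitrary representatives of a few cells, and each rounding error is carried over to the next summand.

For $P$ in this form and a prescribed number $m$ of summands, we obtain the running time $(\log\Delta)^{2^{O(N)}}(\langle P\rangle+\langle Q\rangle+\log m)^{O(1)}$, where $\Delta=\max\{4,\|A\|_\infty\}$. The only result used without proof is the classical algorithm for explicitly given integer linear programs with few variables. A faster algorithm was recently obtained with heavier machinery; our contribution is the simplicity of the proof.

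**Keywords:** integer cones · high-multiplicity scheduling · integer programming

## 1 Introduction

When many jobs of only a few types are to be placed on identical machines, the content of one machine is a short integer vector that counts its jobs of each type. The admissible vectors are often the integer points of a polytope $P\subset\mathbb R^N$. A schedule for $m$ machines then consists of $m$ such points whose sum meets the demand, which is described by a second polyhedron $Q$. Jansen, Kahler and Zwanger [10] call the triple $(P,Q,m)$ a *PQ-representation* (PQ-R). To *solve* it is to find $m$ points of $P\cap\mathbb Z^N$, not necessarily distinct, whose sum lies in $Q$, or to report that there are none.

The algorithm by Goemans and Rothvoss [7] solves PQ-Rs, but it raises the whole encoding length $\langle P\rangle$ to the power $2^{O(N)}$. In scheduling, this length includes large right-hand sides such as the makespan. The main theorem of [10] confines them to the polynomial factor.

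**Theorem 1 (Jansen, Kahler & Zwanger [10, Theorem 5]).** *Let $P=\{x\in\mathbb R^N_{\ge0}\mid A^{(P)}x=b^{(P)}\}$ be bounded and let $Q=\{x\in\mathbb R^N_{\ge0}\mid A^{(Q)}x=b^{(Q)}\}$, with integral data and with $M^{(P)}$ and $M^{(Q)}$ equations. Then $(P,Q,m)$ can be solved in time*

$$\Big(\big(M^{(P)}M^{(Q)}\log\max\{\|A^{(P)}\|_\infty,\|A^{(Q)}\|_\infty\}\big)^{2^{O(N)}}+2^{O((M^{(Q)})^2)}\Big)\big(\langle P\rangle\langle Q\rangle\log m\big)^{O(1)}.$$

Here $\|\cdot\|_\infty$ is the largest absolute value of an entry. So that such bounds do not degenerate, we read logarithms in running times as at least $2$ and numbers of equations as at least $1$.

*Our Contributions.* We give an elementary proof of Theorem 1. It yields the following stronger statement at no extra cost.

**Theorem 2.** *Let $P=\{x\in\mathbb R^N_{\ge0}\mid Ax=b\}$ with integral $A$ and $b$, and let $\Delta=\max\{4,\|A\|_\infty\}$. Let $Q\subseteq\mathbb R^N$ be given by any system of linear inequalities with integral data. Then $(P,Q,m)$ can be solved deterministically in time*

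$$(\log\Delta)^{2^{O(N)}}\big(\langle P\rangle+\langle Q\rangle+\log m\big)^{O(1)}.$$

*A solution is returned as a list of $2^{O(N)}$ points with multiplicities.*

Theorem 1 follows because $\log\Delta$ is at most the base of its first term. In the same way, Theorem 2 implies the other general bound of that paper [10, Theorem 7], whose base is $N^{M^{(P)}}M^{(P)}\log\|A^{(P)}\|_\infty$.

The first tool (Section 3) is a balancing lemma. It shows that each coordinate is either small in all summands or so large that it is nonnegative automatically. The second tool (Section 4) is the main simplification. We divide the range of the small coordinates into cells and pick *one arbitrary* integer solution from each nonempty cell. A one-line recursion shows that these points can replace all but $2^N$ of the summands. What remains are explicit integer linear programs (ILPs) with $2^{O(N)}$ variables (Section 5).

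*Related Work.* We know of three earlier routes to bounds of this kind.

The original proof of Theorem 1 writes the PQ-R as an $n$-fold ILP and solves a convexified relaxation through its Lagrangean dual. It then applies a proximity theorem [2], the coefficient reduction of Frank and Tardos [6], and finally the algorithm of Goemans and Rothvoss [7]. That algorithm in turn covers $P\cap\mathbb Z^N$ by integral parallelepipeds, which are built from the vertices of integer hulls with John's theorem.

The second route in [10] bounds the number of vertices of the integer hull of $P$ by another proximity theorem. It then invokes the structure theorem and algorithm of Jansen and Klein [11].

The third route is recent. Koana and Kumabe [14] proved that high-multiplicity bin packing is fixed-parameter tractable in the number of item sizes. They split the configurations into residue classes whose convex hulls have the integer decomposition property. Jansen, Ohnesorge and Schumacher [12] extended this method, and their result solves PQ-Rs in time $2^{2^{O(N)}}(\langle P\rangle+\langle Q\rangle+\log m)^{O(1)}$ for any rational polytope $P$. This implies Theorem 1 and is a better bound than ours. However, the hulls of the residue classes are only given implicitly, even for plain PQ-Rs. So besides a support bound and a decomposition lemma, this route uses an oracle for the hulls, built from integer optimization and the equivalence of optimization and separation [9], and it solves integer programs over implicitly given convex sets.

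The proof below uses no integer hulls, linear relaxations, separation oracles or coefficient reduction, and none of the theorems of [7,10,11,12,14]. It does borrow the following ideas.

- The parity argument in Lemma 1 is due to Eisenbrand and Shmonin [4]. The pigeonhole argument there is a variant of the usual way to bound Graver basis elements (see [3]).
- Balancing machines and pre-assigning what they have in common goes back to Mnich and Wiese [16] and to Govzmann et al. (see [10, Lemma 2]). Dropping the sign constraints of large variables is in the spirit of Gomory's group relaxation [8].
- Geometrically growing cells appear in [1,7]. The shape of the final ILP, with known points of unknown multiplicity and a few unknown points, is taken from [7].
- The first step of our recursion is a reflection $x\mapsto 2x-r$, which [7] applies with a vertex $r$ of a parallelepiped. Passing a rounding error on to the next item is known in image processing as error diffusion [5].

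To our knowledge, it is new that carrying the error allows arbitrary representatives to take the place of the parallelepiped cover.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and use $\langle\cdot\rangle$ for the binary encoding length. Vectors are rounded and compared coordinatewise. Fix an instance as in Theorem 2. We assume $m\ge1$, since for $m=0$ one only has to test whether $0\in Q$. We set

$$G=(2N\Delta)^N,$$

which does not depend on $b$. For $J\subseteq[N]$, let

$$S_J=\{x\in\mathbb Z^N\mid Ax=b,\ x_j\ge0\text{ for all }j\in J\}.$$

Thus $P\cap\mathbb Z^N=S_{[N]}\subseteq S_J$. A *target* is a vector $y\in Q$ that is a sum of $m$ points of $P\cap\mathbb Z^N$.

*Integer Programming.* We rely on one external result. Each of the routes above also needs integer programming in fixed dimension.

**Theorem 3 (Lenstra [15], Kannan [13]).** *Given a system of linear inequalities with integral data, $n$ variables and encoding length $L$, one can find an integer solution, or decide that there is none, deterministically in time $n^{O(n)}L^{O(1)}$.*

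## 3 Tool 1: Balancing

Making the summands as equal as possible controls both how many different ones there are and how far apart they lie.

**Lemma 1.** *Let $J\subseteq[N]$ and let $y$ be a sum of $m$ points of $S_J$. Then these points can be chosen such that at most $2^N$ of them are distinct and each of them satisfies $\|x-y/m\|_\infty\le G$.*

*Proof.* Choose the $m$ points such that the sum of their squared Euclidean norms, a nonnegative integer, is minimal. Let $x,x'$ be two of them and let $v=x'-x$, so that $Av=0$. Then no $g\in\mathbb Z^N$ has the following property:

$$Ag=0,\quad\text{every }g_j\text{ lies between }0\text{ and }v_j,\quad\text{and some }g_j\text{ lies strictly between them.}\tag{1}$$

Otherwise $x+g$ and $x'-g$ would lie coordinatewise between $x$ and $x'$, and hence in $S_J$. Using them in place of $x$ and $x'$ would preserve $y$ and lower the sum of squared norms by $2g^T(v-g)>0$.

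If $x\ne x'$ were congruent modulo $2$, then $g=v/2$ would satisfy (1). So at most $2^N$ of the points are distinct.

Now suppose that $n:=\|v\|_\infty>G$. Let $A'$ consist of at most $N$ rows of $A$ that span its row space, and let $w^{(t)}=\lfloor tv/n\rfloor$ for $t=0,\dots,n$. The entries of the integer vector $A'w^{(t)}=A'(w^{(t)}-tv/n)$ have absolute value less than $N\Delta$, so this vector takes at most $G$ different values. Hence $A'w^{(s)}=A'w^{(t)}$ for some $0\le s<t\le n-1$, and $g=w^{(t)}-w^{(s)}$ satisfies $Ag=0$. Each sequence $w^{(0)}_j,\dots,w^{(n)}_j$ runs monotonically from $0$ to $v_j$, so $g_j$ lies between $0$ and $v_j$. In a coordinate with $|v_j|=n$, we have $0<|g_j|=t-s<n$. Thus $g$ satisfies (1), a contradiction.

So any two of the points are within $\ell_\infty$-distance $G$ of each other, and therefore each is within distance $G$ of their average $y/m$. ∎

## 4 Tool 2: Carrying the Rounding Error

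Partition $\{0,1,\dots,3G\}$ into *levels* by intersecting it with $\{0\}$ and with the intervals $[(4/3)^i,(4/3)^{i+1})$ for $i=0,1,2,\dots$ We need two properties.

- **(a)** If $s$ and $t$ belong to the same level, then $|s-t|\le t/3$.
- **(b)** For $t\ge0$, the interval $[t/2,3t/2]$ meets at most five levels, because $(4/3)^4>3$.

Fix $J\subseteq[N]$. A *cell* is obtained by prescribing a level for every $j\in J$. It consists of all $x\in S_J$ whose coordinates in $J$ lie in these levels. The number of cells is at most

$$K:=\big(2+\log_{4/3}(3G)\big)^N\le(\log\Delta)^{O(N^2)},$$

where we used $\log G=N\log(2N\Delta)$ and $\log\Delta\ge2$. Pick an arbitrary point from every nonempty cell, and let $R_J$ be the set of these *representatives*.

**Lemma 2.** *Let $x\in S_J$ with $x_j\le2G$ for all $j\in J$, and let $\lambda\ge1$ be an integer. Then $\lambda x$ is the sum of one point of $S_J$ and $\lambda-1$ points of $R_J$, and at most $5^N$ of the latter are distinct.*

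*Proof.* Let

$$B=\{z\in S_J\mid |z_j-x_j|\le x_j/2\text{ for all }j\in J\}.$$

Every $z\in B$ has $z_j\le3G$ for $j\in J$, so it lies in a cell. Let $r(z)$ be the representative of that cell. By (b), $r$ takes at most $5^N$ values on $B$.

For $z\in B$, add its rounding error to a fresh copy of $x$, that is, consider $z'=x+z-r(z)$. This vector is integral and satisfies $Az'=b+b-b=b$. By (a),

$$|z'_j-x_j|=|z_j-r(z)_j|\le\frac{z_j}{3}\le\frac{x_j}{2}\qquad\text{for all }j\in J.$$

In particular $z'_j\ge0$ for $j\in J$, and so $z'\in B$. Hence the sequence given by $z^{(1)}=x$ and $z^{(i+1)}=x+z^{(i)}-r(z^{(i)})$ never leaves $B$. Summing up the recursion gives

$$\lambda x=z^{(\lambda)}+r(z^{(1)})+\dots+r(z^{(\lambda-1)}).\qquad∎$$

The algorithm never executes this recursion or the exchanges of Lemma 1. It only needs the resulting decompositions to exist.

## 5 Combining the Tools

Consider a set $J\subseteq[N]$, a set $T\subseteq R_J$ with $|T|\le10^N$, and a number $k\in[2^N]$. Let $\mathrm{ILP}(J,T,k)$ be the following system in the integer variables $y$, $z^{(1)},\dots,z^{(k)}$ and $(\mu_r)_{r\in T}$:

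$$
\begin{aligned}
&y=\sum_{i=1}^k z^{(i)}+\sum_{r\in T}\mu_r\,r, &\qquad& k+\sum_{r\in T}\mu_r=m,\\
&z^{(i)}\in S_J\quad\forall i\in[k], && \mu_r\ge0\quad\forall r\in T,\\
&y\in Q, && y_j\ge mG\quad\forall j\in[N]\setminus J.
\end{aligned}
$$

The points $r\in T$ are constants, so all constraints are linear and explicit. These ILPs together describe exactly the targets.

**Lemma 3.**

1. *In every solution of any $\mathrm{ILP}(J,T,k)$, the vector $y$ is a target.*
2. *Every target $y$ extends to a solution of some $\mathrm{ILP}(J,T,k)$ with $J=\{j\in[N]\mid y_j\le mG\}$.*

*Proof.* 1. The vector $y$ lies in $Q$ and is a sum of $m$ points of $S_J$. Choose these points as in Lemma 1. Each of them has $x_j\ge0$ for $j\in J$ by the definition of $S_J$, and $x_j\ge y_j/m-G\ge0$ for $j\notin J$. So they all lie in $P$.

2. Since $P\cap\mathbb Z^N\subseteq S_J$, Lemma 1 gives $y=\sum_{i=1}^k\lambda_ix^{(i)}$ with $k\le2^N$, positive integers $\lambda_i$ that sum to $m$, and points $x^{(i)}\in S_J$ with $x^{(i)}_j\le y_j/m+G\le2G$ for $j\in J$. Apply Lemma 2 to every term $\lambda_ix^{(i)}$. This writes $y$ as the sum of $k$ points of $S_J$ and $m-k$ points from a set $T\subseteq R_J$ of size at most $2^N\cdot5^N=10^N$. The constraints $y_j\ge mG$ for $j\notin J$ hold by the choice of $J$. ∎

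We can now prove Theorem 2, and with it Theorem 1.

*Proof of Theorem 2.* **Finding a target.** For every $J\subseteq[N]$, compute $R_J$ by applying Theorem 3 to each cell. Then apply Theorem 3 to every $\mathrm{ILP}(J,T,k)$. By Lemma 3, this finds a target $y$ or shows that none exists.

Let $L=\langle P\rangle+\langle Q\rangle+\log m$. There are at most $2^NK$ cells in total. Each is described by $Ax=b$ and bounds of at most $3G$ on some of the $N$ variables, so it takes time $N^{O(N)}L^{O(1)}$. This also bounds the encoding length of its representative. The number of triples $(J,T,k)$ is at most

$$2^N\cdot(K+1)^{10^N}\cdot2^N\le(\log\Delta)^{2^{O(N)}}.$$

Each of the corresponding ILPs has at most $N+N2^N+10^N=2^{O(N)}$ variables and takes time $2^{2^{O(N)}}L^{O(1)}$. As $\log\Delta\ge2$, the total time is $(\log\Delta)^{2^{O(N)}}L^{O(1)}$.

**Finding the summands.** If $J\ne[N]$, the points listed by the ILP may have negative entries. We therefore run the algorithm once more on a shifted instance. Given the target $y$, define

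$$h_j=\max\{0,\lceil y_j/m\rceil-G\},\qquad y'=y-mh,\qquad P'=\{x\in\mathbb R^N_{\ge0}\mid Ax=b-Ah\}.$$

By Lemma 1 with $J=[N]$, the vector $y$ is a sum of $m$ points $x\in P\cap\mathbb Z^N$ with $x\ge h$. So $y'$ is a target of $(P',\{y'\},m)$. This instance has the same matrix and hence the same $G$, and $y'_j\le mG$ for all $j$. By part 2 of Lemma 3, one of its ILPs with $J=[N]$ is feasible. A solution of such an ILP writes $y'$ as a sum of $m$ points of $P'\cap\mathbb Z^N$, given as at most $2^N+10^N$ points with multiplicities. Adding $h\ge0$ to each of them yields $m$ points of $P\cap\mathbb Z^N$ with sum $y$.

The vector $y$ was output by a single call to Theorem 3, so the shifted instance has encoding length at most $2^{2^{O(N)}}L^{O(1)}$. The second run therefore stays within the same time bound. ∎

## 6 Conclusion and Future Work

For $P$ in equality form, an exchange argument and a rounding recursion reduce a PQ-R to explicit ILPs, and the bounds on their number and dimension do not depend on the right-hand side. The term $\log\Delta$ is raised to the power $2^{O(N)}$ in only one place, namely in the enumeration of the sets $T$. We leave open whether a more selective choice of these sets can give the running time of [12] by equally elementary means.

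## A Application to Identical Machines

We illustrate Theorem 2 with the scheduling model of [10]. An instance $I$ consists of $m$ identical machines and, for each $j\in[d]$, of $n_j$ jobs with positive integer processing time $p_j$. All numbers are encoded in binary. The load of a machine is the total processing time of its jobs.

**Corollary 1.** *Minimizing the largest load ($P\|C_{\max}$) and maximizing the smallest load ($P\|C_{\min}$) can both be done in time $(\log p_{\max})^{2^{O(d)}}\langle I\rangle^{O(1)}$.*

*Proof.* For integers $0\le\ell\le u\le p^Tn$, let

$$P=\{(c,s,t)\in\mathbb R^{d+2}_{\ge0}\mid p^Tc+s=u,\ p^Tc-t=\ell\},\qquad Q=\{(c,s,t)\in\mathbb R^{d+2}\mid c=n\}.$$

The integer points of $P$ correspond to the job vectors $c$ with load in $[\ell,u]$. So the solutions of $(P,Q,m)$ correspond to the schedules with all loads in $[\ell,u]$. Theorem 2 applies with $N=d+2$ and $\Delta=\max\{4,p_{\max}\}$. For $C_{\max}$, fix $\ell=0$ and find the smallest feasible $u$ by binary search. For $C_{\min}$, fix $u=p^Tn$ and find the largest feasible $\ell$. Both searches take $\langle I\rangle^{O(1)}$ steps. ∎
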